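\documentclass{article}
\usepackage[height=8.4in,width=5.6in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\|#1\|_{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\numberwithin{equation}{section}

\begin{document}
\title{Ellipsoid Fitting and the Sharp Sample Size for\\ Inference with the Elliptical Gamma Distribution}
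\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples maximum likelihood (ML) estimation needs for the \emph{Elliptical Gamma Distribution} (EGD) on $\reals^q$ when both shape and scatter are unknown. The likelihood is unbounded if the data lie on a centered ellipsoid, so we solve the ellipsoid fitting problem for elliptical distributions. Among these, the sharp threshold was known only for the Gaussian, where it is $q^2/4$. For every fixed nondegenerate law of the radius $R$ we show that the threshold is \emph{linear} in the dimension: it is $q\,\E[R^{-2}]/\Var(R^{-1})$, or $q$ if $\E[R^{-2}]=\infty$. A single formula joins this regime to the quadratic one, where it proves a prediction of Maillard and Kunisky. For the EGD the transition is abrupt: below the threshold no ML estimate exists, while just above it the estimate of a shape parameter $a=O(q)$ is already consistent. As an application we find how many factors minimum trace factor analysis can recover from heterogeneous loadings.
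\end{abstract}

\section{Introduction}
Elliptical distributions describe data through two ingredients: a scatter matrix for the dependence between coordinates, and a radial law for the peak and the tails. In practice neither is known, and both are estimated from the same sample.

A flexible family of this kind is the \emph{Elliptical Gamma Distribution} (EGD), with density
\begin{equation}\label{eq:eg}
p(x;\Sigma,a,b)=\frac{\Gamma(q/2)}{\pi^{q/2}\Gamma(a)b^a|\Sigma|^{1/2}}\,(x^\top\Sigma^{-1}x)^{a-q/2}\exp(-x^\top\Sigma^{-1}x/b),\qquad x\in\reals^q.
\end{equation}
The shape $a=q/2$ gives the Gaussian. Hosseini, Sra, Theis and Bethge~\cite{hstb} propose fixed-point algorithms for the scatter $\Sigma$, alternate them with updates of $a$ and $b$, and fit mixtures of EGDs to image patches with more than a hundred pixels. Their theory treats the shape as known, in which case any $n>q$ points in general position yield an ML estimate.

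Once the shape is free, a new obstruction appears. As $a\to\infty$ with $ab$ fixed, the density~\eqref{eq:eg} collapses onto the surface of an ellipsoid. The likelihood is therefore unbounded whenever some $S\succ0$ satisfies
\begin{equation}\label{eq:fit}
x_i^\top Sx_i=1,\qquad i=1,\dots,n.
\end{equation}
Deciding when \eqref{eq:fit} is solvable for random points is the \emph{ellipsoid fitting problem}. For Gaussian points the threshold $n\sim q^2/4$ was established only recently~\cite{cptx,ks,mw}. But EGDs are used because real radii are far more dispersed than Gaussian ones, and for such data we know of no earlier prediction of the threshold.

\subsection{Summary of main results}
Our main result, Theorem~\ref{thm:main}, gives the sharp threshold $n_*$ for \eqref{eq:fit} under elliptical sampling. It covers every fixed nondegenerate radial law, with no moment assumption, as well as radial laws that concentrate at an arbitrary rate as $q$ grows. The law enters through the single number
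\begin{equation}\label{eq:v}
v:=\Var(R^{-1})/\E[R^{-2}]\qquad(v:=1\text{ if }\E[R^{-2}]=\infty),
\end{equation}
where $R$ is the Mahalanobis radius. Whenever $qv\to\infty$, the threshold is $n_*\sim q/v$. For example, multivariate Cauchy data can be fitted up to $q/(1-2/\pi)\approx2.75\,q$ points.

For the EGD, $v=1-(a-1)\Gamma(a-\frac12)^2/\Gamma(a)^2$ when $a>1$. Theorem~\ref{thm:ml} shows that the joint ML estimate exists above the sample sizes of Table~\ref{tab} and fails to exist below them. It also shows, for $a=O(q)$, that the estimated shape is consistent already at $n=(1+\eps)n_*$.

\begin{table}[h]\centering
\begin{tabular}{l|l}
Shape parameter & Critical sample size\\ \hline
fixed $a\le1$ & $q$\\
fixed $a>1$ & $q/v$ \quad(about $4.66\,q$ for $a=2$)\\
$1\ll a\ll q$ & $4aq$\\
$q/a\to\tau\in(0,\infty)$ & $\alpha(\tau)\,q^2$ \quad($q^2/4$ for the Gaussian)\\
$a\gg q$ & $q^2/2$\\ \hline
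\end{tabular}
\caption{\small Threshold for existence of the ML estimate, to leading order. The function $\alpha$ is defined in~\eqref{eq:alpha}.}\label{tab}
\end{table}

The proof splits into a subquadratic and a quadratic case. In the first we give an explicit certificate of infeasibility, and an explicit approximate fit in the form of a squared resolvent. In the second we use Gaussian comparison. In both, an interpolation estimate that is optimal up to a constant turns approximate fits into exact ones.

\section{Background}
A mean-zero elliptical vector has the form $x=R\,\Sigma^{1/2}u$, where $u$ is uniform on the unit sphere of $\reals^q$ and $R>0$ is independent of $u$~\cite{fkn}. It is an EGD if $R^2$ is gamma distributed with shape $a$ and scale $b$. All our questions are invariant under linear maps, so we take $\Sigma=I$ and $x_i=R_iu_i$. For symmetric $S$ put
\[
\Ac S:=(u_i^\top Su_i)_{i\le n},\qquad \Kc:=\{\Ac S:S\succeq0\},\qquad \Kc_+:=\{\Ac S:S\succ0\}.
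\]
Let $s_i:=1/R_i$, and call $y_i:=s_i^2$ the \emph{labels}. Then \eqref{eq:fit} reads $\Ac S=y$. We are asking whether $y$ lies in a random convex cone that is independent of it.

\subsection{ML estimation and ellipsoid fitting}
Existence of scatter estimates for a \emph{given} radial law is classical~\cite{tyler,kt}; it is governed by the number of points in linear subspaces. A sharp existence threshold for an ML estimate is known for logistic regression, where the obstruction is a separating hyperplane~\cite{cs}.

Random ellipsoid fitting arose in the work of Saunderson et al.\ on factor analysis~\cite{scpw,spw}. Bandeira and Maillard~\cite{bm} proved an approximate form of the conjectured Gaussian threshold $q^2/4$. The exact form was proved independently by de la Cerda, Potechin, Tulsiani and Xu~\cite{cptx}, by Koehler and Sohn~\cite{ks}, and by Misiakiewicz and Wen~\cite{mw}. The result of~\cite{ks} allows independent subgaussian coordinates, but the only elliptical laws with independent coordinates are Gaussian. For radii with relative fluctuations of order $q^{-1/2}$, Maillard and Kunisky~\cite[Claim~3]{mk} predicted the threshold by the replica method. For larger fluctuations their calculation indicates only that it is $o(q^2)$.

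We borrow several ideas from these papers. Lemma~\ref{lem:univ} is a spherical version of the comparison in~\cite{bm}. The splitting off of large eigenvalues in Proposition~\ref{prop:quad}(ii) is from~\cite{mw}. Leave-one-out control of residuals followed by exact interpolation is the strategy of~\cite{ks}.

\subsection{Notation and standard facts}
All limits are as $q\to\infty$, and ``whp'' means with probability tending to one. Limits of random quantities are in probability. We write $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms, and $B^\circ$ for the traceless part of $B$. The empirical mean and variance of a vector $e$ are $\bar e$ and $\var(e)$. On $\reals^n$ we use the norm
\[
\sn{e}:=\max\{\|e\|_\infty,\ \|e\|_2/\sqrt q\}.
\]
We let $g_i=\rho_iu_i\sim N(0,I/q)$, with independent $q\rho_i^2\sim\chi^2_q$. Intermediate results are stated for deterministic labels. They apply conditionally to random labels that meet the hypotheses in probability, by passing to almost surely convergent subsequences.

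\medskip\noindent\textbf{(F1)} \emph{Concentration}~\cite{ledoux}. An $L$-Lipschitz function of $(u_1,\dots,u_n)$, for the Euclidean metric, differs from its median by more than $t$ with probability at most $Ce^{-cqt^2/L^2}$. The same holds on $SO(n)$ with the Frobenius metric and with $n$ in place of $q$.

\medskip\noindent\textbf{(F2)} \emph{Quadratic forms}~\cite[Ch.~6]{ver}. Let $Y=u_1^\top Bu_1-\tr B/q$. Then $\E Y^2=2\|B^\circ\|_F^2/(q(q+2))$, $\E|Y|\asymp\|B^\circ\|_F/q$, and $\E e^{\theta qY}\le e^{C\theta^2\|B\|_F^2}$ for $|\theta|\le c/\|B\|$. Hence, if $n=O(q^2)$, each $B_j$ is independent of $u_j$, and $\|B_j\|_F\le F=O(\sqrt q)$, then $e_j=u_j^\top B_ju_j-\tr B_j/q$ satisfies
\begin{equation}\label{eq:hw}
\|e\|_\infty\to0,\qquad \E\|e\|_2^2\le2nF^2/q^2.
\end{equation}
The bounds \eqref{eq:hw} also hold with $g_j$ in place of $u_j$.

\medskip\noindent\textbf{(F3)} Let $\Pi$ be the orthogonal projection onto a fixed space of traceless symmetric matrices. For fixed $e\in\reals^n$ and $t\ge C$,
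\[
\Pb\bigl(\|\textstyle\sum_ie_i\Pi(u_iu_i^\top)\|>t\sn{e}\bigr)\le e^{-cqt}.
\]
To see this, apply (F2) to $B=\Pi(ww^\top)$ for $w$ in a $\frac14$-net of the sphere. In particular, $\|\sum_iu_iu_i^\top-\frac nqI\|\le C\sqrt{n/q}$ whp for $n\ge q$. We also use the usual bounds on extreme singular values of Gaussian matrices~\cite{ver}.

\medskip\noindent\textbf{(F4)} \emph{Gaussian min--max theorem}~\cite{gordon,toh}. Let $G\in\reals^{n\times N}$, $\gamma\in\reals^n$, $h\in\reals^N$ have independent standard normal entries. For compact $T\subset\reals^N$ and closed $Z\subset\reals^n$, consider the events
\[
\mathcal E=\{\exists w\in T:Gw\in Z\},\qquad \mathcal E'=\{\exists w\in T:\dist(\|w\|_2\gamma,Z)\le\langle h,w\rangle\},
\]
where $\dist$ is Euclidean. Then $\Pb(\mathcal E)\le2\Pb(\mathcal E')$. If $T$ is convex and $Z$ is a point, then also $\Pb(\mathcal E^c)\le2\Pb(\mathcal E'^c)$.

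\medskip\noindent\textbf{(F5)} \emph{Kashin's theorem}~\cite[Ch.~6]{pisier}. Fix $\eps>0$. With probability at least $1-e^{-c_\eps n}$, all vectors $\mu$ in a uniformly random subspace of $\reals^n$ of dimension at most $(1-\eps)n$ satisfy $\sqrt n\|\mu\|_2\le C_\eps\|\mu\|_1$.

\section{Fitting ellipsoids to elliptical data}\label{sec:fit}
Let $z$ have the semicircle law on $[-2,2]$. For $\tau\ge0$ define
\begin{equation}\label{eq:alpha}
\alpha(\tau):=\sup_f\frac{(\E[zf(z)])^2}{\tau+2\Var f(z)},\qquad\qquad n_*:=q^2\,\alpha(4qv),
\end{equation}
where $f\ge0$ ranges over bounded functions with $\E f(z)=1$ and $\Var f(z)>0$. This is the function predicted in~\cite{mk}, in the variational form of~\cite{ks}. It is continuous and nonincreasing. Cauchy--Schwarz gives $\alpha(0)=1/2$, attained at $f=1+z/2$, and $\alpha(2)=1/4$, attained at $f\propto z_+$. Concentrating $f$ near $2$ shows that $\tau\alpha(\tau)$ increases to $4$ as $\tau\to\infty$. Thus $n_*\le q/v$ always, and $n_*\sim q/v$ when $qv\to\infty$.

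The radius $R=R_q$ may depend on $q$. We assume that, after multiplication by a constant depending on $q$, it satisfies one of two conditions.
\begin{enumerate}[(R1)]
\setlength{\itemsep}{0pt}
\item $R_q$ converges in law to a nonconstant $R_\infty\in(0,\infty)$, and $\E R_q^{-2}\to\E R_\infty^{-2}\in(0,\infty]$.
\item The label $y=R_q^{-2}$ has mean $1$ and variance $0<\sigma_q^2\to0$, and the variables $(y-1)^2/\sigma_q^2$ are uniformly integrable.
\end{enumerate}
Every fixed nonconstant law satisfies (R1).

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n$ be i.i.d.\ elliptical vectors satisfying \textup{(R1)} or \textup{(R2)}.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If $\limsup n/n_*<1$, then whp \eqref{eq:fit} has a solution $S\succ0$.
\item If $\liminf n/n_*>1$, then whp \eqref{eq:fit} has no solution $S\succeq0$.
\end{enumerate}
\end{theorem}

The proof occupies this section. Its tool for exact fitting is the following estimate.

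\begin{prop}\label{prop:interp}
For each $\alpha_0<1/2$ there is a constant $C$ such that, if $n\le\alpha_0q^2$, then whp every $e\in\reals^n$ equals $\Ac\Delta$ for a traceless $\Delta$ with $\|\Delta\|\le C\sn{e}$.
\end{prop}
\begin{proof}See Appendix~\ref{app:interp}.\end{proof}

\begin{rmk}
The bound is optimal up to the constant, by \eqref{eq:upper}. For independent coordinates, \cite[Thm.~1.9]{ks} gives such a bound with an additional factor $\log^4q$ on $\|e\|_\infty$. We cannot afford that factor, because truncating the radii creates errors whose sup norm is a small constant.
\end{rmk}

\subsection{The subquadratic case: $qv\to\infty$}
Both sides of the threshold come from one bound on a smallest eigenvalue.

\begin{lemma}\label{lem:edge}
Let $\lambda_1,\dots,\lambda_n>-1$, and let $\gamma\in\reals^n$, $h\in\reals^q$ be independent standard normal vectors. For every $\theta$,
\[
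\Pb\Bigl(\lambda_{\min}\bigl(\textstyle\sum_i\lambda_ig_ig_i^\top\bigr)\le\theta\Bigr)\le2\,\Pb\Bigl(\sum_i\frac{\lambda_i}{1+\lambda_i}\gamma_i^2-\|h\|_2^2\le q\theta\Bigr).
\]
\end{lemma}
\begin{proof}
Apply (F4) with $T$ the unit sphere and $Z=\{\zeta:\sum_i\lambda_i\zeta_i^2\le q\theta\}$. On $\mathcal E'$ some $\zeta\in Z$ has $\|\zeta-\gamma\|_2\le\|h\|_2$. Now sum the inequalities $\lambda_i\zeta_i^2+(\zeta_i-\gamma_i)^2\ge\frac{\lambda_i}{1+\lambda_i}\gamma_i^2$.
\end{proof}

Infeasibility needs no assumption on the radii.

\begin{prop}\label{prop:unsat}
Let $s_1,\dots,s_n>0$ be arbitrary and $D:=n-\|s\|_1^2/\|s\|_2^2$. If $(D-q)/\sqrt q\to\infty$, then whp $(s_i^2)_i\notin\Kc$.
\end{prop}
\begin{proof}
Rescale $s$ so that $\sum_is_i=\sum_is_i^2=:N$. Then $N=n-D\ge1$ and $\sum_i(1-s_i)=\sum_i(1-s_i)^2=D$. By Lemma~\ref{lem:edge} and Chebyshev's inequality, whp
\[
M:=\sum\nolimits_i(s_i^{-1}-1)\,g_ig_i^\top\succeq\frac{D-q}{2q}\,I.
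\]
Suppose $S\succeq0$ and $u_i^\top Su_i=s_i^2$ for all $i$. Summing and using (F3) gives $N\le C(n/q)\tr S$, so $\tr(MS)\ge c(D-q)N/n$.

On the other hand, $\tr(MS)=\sum_is_i(1-s_i)\rho_i^2$. This variable does not depend on $S$. It has mean zero and standard deviation $\sqrt{2/q}\,\|(s_i(1-s_i))_i\|_2$. The last norm is at most $\sqrt N+N$, and by the symmetry $s\leftrightarrow1-s$ at most $\sqrt D+D$. Hence it is at most $2\min(N,D)\le4ND/n$, and $\tr(MS)=O_{\Pb}(ND/(n\sqrt q))$. Since $D-q\gg D/\sqrt q$, the two estimates are whp incompatible.
\end{proof}

Note that $D=\min_{c>0}\sum_i(1-cs_i)^2$. When this quantity is below $q$, a shift of the same matrix $M$ produces a fit.

\begin{prop}\label{prop:sat}
For each $\delta\in(0,1)$ there is $r>0$ with the following property, for every fixed $L$. If $n=o(q^2)$, $\delta\le t_i\le L$ and $\sum_i(1-t_i)^2\le(1-\delta)q$, then whp $\Kc_+$ contains the $\star$-ball of radius $r$ around $(t_i^2)_i$.
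\end{prop}
\begin{proof}
It suffices to show that the $\star$-distance from $(t_i^2)_i$ to $\Kc$ tends to zero. Indeed, let $\eta=\delta^2/16$ and $\tilde t_i^2=(t_i^2-\eta)/(1-\eta)$. Then $\tilde t_i\ge t_i-\sqrt\eta$ and $|1-\tilde t_i|\le|1-t_i|/(1-\sqrt\eta)$, so $\tilde t$ satisfies the hypotheses with $\delta/2$ and $2L$. Since $(t_i^2)_i=(1-\eta)(\tilde t_i^2)_i+\Ac(\eta I)$, Proposition~\ref{prop:interp} lets us absorb into $\eta I$ any error of $\star$-norm less than $\eta/C$.

Put $d_i=1-t_i$, $\lambda_i=d_i/t_i$, $z_0=1-\frac1q\sum_id_i$, and
\[
M=z_0I+\sum\nolimits_i\lambda_ig_ig_i^\top,\qquad M_i=M-\lambda_ig_ig_i^\top.
\]
We show that a multiple of $M^{-2}$ is an approximate fit. Constants below may depend on $\delta$ and $L$. Note that $\sn{\lambda}=O(1)$.

\emph{Positivity.} Apply Lemma~\ref{lem:edge} to the weights $(1+\eps)\lambda_i$, for a small fixed $\eps$. The coefficients on its right side are $(1+\eps)d_i/(1+\eps d_i)$; they are bounded and their squares sum to $O(q)$. By Bernstein's inequality, with probability $1-O(e^{-cq})$,
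\[
\lambda_{\min}(M)\ge z_0+\frac1q\sum_i\frac{d_i}{1+\eps d_i}-\frac1{1+\eps}-\eps^2
=\frac{\eps}{1+\eps}-\frac\eps q\sum_i\frac{d_i^2}{1+\eps d_i}-\eps^2\ge\frac{\eps\delta}2.
\]
Replacing one $t_i$ by $1$ changes $z_0$ by $O(1/q)$, so the same argument applies to $M_i$. Thus whp $M\succeq cI$ and $M_i\succeq cI$ for all $i$.

\emph{Resolvent identities.} We use the leave-one-out calculus of~\cite{sb}. Let
\[
m=\tfrac1q\tr M^{-1},\quad m'=\tfrac1q\tr M^{-2},\quad \omega_i=g_i^\top M_i^{-1}g_i,\quad \omega_i'=g_i^\top M_i^{-2}g_i.
\]
For $k=1,2$ the matrix $M^{-k}-M_i^{-k}$ has bounded norm and rank at most $2$. As $n=o(q^2)$, \eqref{eq:hw} gives
\begin{equation}\label{eq:small}
\sn{\omega-m\one}+\sn{\omega'-m'\one}+\sn{(\rho_i^2-1)_i}\to0.
\end{equation}
By the Sherman--Morrison formula, $M^{-1}g_i=M_i^{-1}g_i/(1+\lambda_i\omega_i)$. The denominator equals $|M|/|M_i|>0$. It also equals $(1-\lambda_ig_i^\top M^{-1}g_i)^{-1}$, so it is bounded away from zero. Hence so is $1+m\lambda_i$. Put
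\[
p_i=\frac{m\lambda_i}{1+m\lambda_i}=\frac{md_i}{t_i+md_i}.
\]
Expand $\tr(M^{-1}M)=q$ and $\tr(M^{-2}M)=qm$, and replace $\omega_i,\omega_i'$ by $m,m'$. By \eqref{eq:small} and Cauchy--Schwarz the error is $\|\lambda\|_2\cdot o(\sqrt q)=o(q)$. We obtain
\[
z_0m+\tfrac1q\sum\nolimits_ip_i=1+o(1),\qquad m'\Bigl(z_0m+\tfrac1q\sum\nolimits_ip_i(1-p_i)\Bigr)=m^2+o(1).
\]
Since $p_i-md_i=-(m-1)d_ip_i$, these equations become
\begin{equation}\label{eq:sc}
(m-1)\bigl(1-\langle d,p\rangle/q\bigr)=o(1),\qquad m'\bigl(1-\|p\|_2^2/q\bigr)=m^2+o(1).
\end{equation}
If $m\le1$, then $|p_i|\le|d_i|$, so $\|p\|_2^2\le q$. If $m>1$, the second equation in \eqref{eq:sc} gives the same bound whp. Therefore $\langle d,p\rangle\le\sqrt{1-\delta}\,q$, and the first equation forces $m\to1$. In particular $m'\ge m^2$ is bounded below.

\emph{Conclusion.} We have $1+\lambda_i=1/t_i$ and $u_i^\top M^{-2}u_i=\omega_i'\rho_i^{-2}(1+\lambda_i\omega_i)^{-2}$. Hence
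\[
|u_i^\top M^{-2}u_i-m't_i^2|\le C\bigl(|\omega_i-m|+|\omega_i'-m'|+|\rho_i^2-1|+|\lambda_i||m-1|\bigr),
\]
and the right side has $\star$-norm $o(1)$.
\end{proof}

\subsection{The quadratic case: $qv=O(1)$}
Here we rescale the labels as $\xi=\sqrt q\,(y-\one)$. We call $\xi$ \emph{equi-integrable} if
\[
\lim_{K\to\infty}\limsup_{q\to\infty}\tfrac1n\sum\nolimits_i\xi_i^2\,1\{|\xi_i|>K\}=0.
\]

\begin{prop}\label{prop:quad}
Let $n/q^2\to\alpha_0\in(0,\infty)$ and let $\xi$ be equi-integrable.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If $\|y-\one\|_\infty\to0$, $\limsup\|\xi\|_2^2/n\le\tau$ and $\alpha_0<\alpha(\tau)$, then whp $\Kc_+$ contains a $\star$-ball of fixed radius around $y$.
\item If $\bar\xi\to0$, $\|\xi\|_2^2/n\to\tau>0$ and $\alpha_0>\alpha(\tau)$, then whp $y\notin\Kc$.
\end{enumerate}
\end{prop}

For traceless $B$ let $X_i(B)=\sqrt q\,u_i^\top Bu_i$ and $X_i^G(B)=\sqrt{2/q}\,\tr(G_iB)$. Here the $G_i$ are independent standard normal vectors in the Euclidean space of symmetric matrices. Let $\varphi(t)=t^2/(1+t^2)$.

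\begin{lemma}\label{lem:univ}
Let $n\asymp q^2$. With suprema over traceless $B$,
\begin{equation}\label{eq:l1}
\E\sup_{\tr|B|\le q}\bigl|\|X(B)\|_1-\E\|X(B)\|_1\bigr|=O(n),\qquad \E\sup_{\|B\|_F\le\sqrt q}\|X(B)\|_1=O(n).
\end{equation}
Moreover, fix $K$. Uniformly over $\xi\in\reals^n$ and over compact sets $T$ of traceless matrices with $\|B\|_F\le K\sqrt q$ and $\|B\|\le Kq^{1/4}$,
\[
\E\min_{B\in T}\tfrac1n\sum\nolimits_i\varphi(X_i(B)-\xi_i)-\E\min_{B\in T}\tfrac1n\sum\nolimits_i\varphi(X^G_i(B)-\xi_i)\to0.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:univ}.\end{proof}

When we apply (F4) to $X^G$, we set $w=\sqrt{2/q}\,B$. Then $h$ is a symmetric matrix and $\langle h,w\rangle=\tr(\hat hB)$, where $\hat h=\sqrt{2/q}\,h$. By Wigner's theorem, the spectral law of $\hat h$ converges to the law of $z$ in quadratic Wasserstein distance.

\begin{proof}[Proof of Proposition~\ref{prop:quad}(i)]
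By symmetry and approximation in \eqref{eq:alpha}, there is a continuous $f:\reals\to[2\eta,L]$, with $\eta>0$, such that $\E f(z)=1$ and $\E[zf(z)]>\sqrt{\alpha_0(\tau+2\Var f(z))}$. Let $T$ be the set of traceless $B$ with $-(1-\eta)I\preceq B\preceq LI$. Whp $B=f(\hat h)^\circ$ lies in $T$. It satisfies
\[
\tr(\hat hB)/q\to\E[zf(z)],\qquad \bigl\|\|w\|_F\gamma-\xi\bigr\|_2^2\le n\bigl(2\Var f(z)+\tau+o(1)\bigr).
\]
So $\mathcal E'$ holds whp for $Z=\{\xi\}$, and by (F4) the system $X^G(B)=\xi$ is whp solvable in $T$.

Let $\hat B$ minimize $\sum_i\varphi(X_i(B)-\xi_i)$ over $T$, and put $e_i=X_i(\hat B)-\xi_i$. Lemma~\ref{lem:univ} gives $\E\sum_i\varphi(e_i)=o(n)$. Let $\hat B^{(i)}$ minimize the same sum without its $i$th term, chosen independently of $u_i$. Comparing the two minimizers shows that $\varphi(e_i)\le\varphi(X_i(\hat B^{(i)})-\xi_i)$. Hence
\[
|e_i|\le|X_i(\hat B^{(i)})|+|\xi_i|=:e_i^+.
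\]
By (F2), the variables $X_i(\hat B^{(i)})$ have bounded fourth moments and maximum $o(\sqrt q)$. So $\|e\|_\infty=o(\sqrt q)$. Also $e_i^2\le(1+K^2)\varphi(e_i)+(e_i^+)^21\{e_i^+>K\}$ for every $K$, so equi-integrability gives $\E\|e\|_2^2=o(n)$. Thus $\sn{\Ac(I+\hat B)-y}=\sn{e}/\sqrt q\to0$. Since $I+\hat B\succeq\eta I$ and $\alpha_0<1/2$, Proposition~\ref{prop:interp} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}(ii)]
\emph{A priori bounds.} Suppose $S\succeq0$ and $\Ac S=y$. Write $S=(1+\beta/\sqrt q)I+S^\circ$, so that $X(S^\circ)=\xi-\beta\one$. Summing the equations $\Ac S=y$ and using (F3) gives $\beta=O(1)$. Hence $\tr|S^\circ|\le3q$ and $\|X(S^\circ)\|_1=O(n)$. For fixed $B$ we have $\E\|X(B)\|_1\ge cn\|B\|_F/\sqrt q$, so \eqref{eq:l1} gives $\|S^\circ\|_F=O_{\Pb}(\sqrt q)$, uniformly over all fits. It is therefore enough to exclude, for each fixed $K$, fits with $|\beta|\le K$ and $\|S^\circ\|_F\le K\sqrt q$.

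\emph{Splitting.} Let $U$ be spanned by the $k=\lceil\sqrt q\rceil$ eigenvectors of $S^\circ$ whose eigenvalues are largest in modulus. Let $V=U^\perp$ and $q'=q-k$. The restriction of $S^\circ$ to $V$ has norm at most $Kq^{1/4}$ and trace $O(q^{3/4})$. Its traceless part $B$, extended by zero, thus lies in
\[
T_U=\{B=P_VBP_V:\ \tr B=0,\ \|B\|_F\le K\sqrt q,\ \|B\|\le2Kq^{1/4},\ B\succeq-(1+q^{-1/5})I\}.
\]
The remainder $H=S^\circ-B$ is traceless, acts as a scalar on $V$, and has $\|H\|_F\le K\sqrt q$. For every triple $(U,H,\beta)$ with these properties define
\[
F(U,H,\beta)=\min_{B\in T_U}\tfrac1n\sum\nolimits_i\varphi\bigl(X_i(B)-\xi_i'\bigr),\qquad \xi'=\xi-\beta\one-X(H).
\]
We must show that whp $F$ has no zero.

\emph{A fixed triple.} We claim that $\E F\ge c_0$ for all large $q$, where $c_0>0$ does not depend on the triple. The vector $\xi'$ depends only on the projections $P_Uu_i$. These are independent of the directions $P_Vu_i/\|P_Vu_i\|_2$, which are uniform in $V$, and $\|P_Vu_i\|_2\to1$ uniformly in $i$. Condition on $\xi'$. By \eqref{eq:l1} and Lemma~\ref{lem:univ} in dimension $q'$, we may replace $X(B)$ by $X^G(B)$ on $V$, changing $\E F$ by $o(1)$.

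If the Gaussian minimum is at most $\eps^3/2$, then some $X^G(B)$ lies in the closed set
\[
Z=\{\zeta:|\zeta_i-\xi'_i|\le\eps\text{ for all but at most }\eps n\text{ indices}\}.
\]
The $X_i(H)$ are i.i.d.\ and centered, with bounded moments of each order, and $\bar\xi\to0$. So $\|\xi'\|_2^2\ge(\tau-o(1))n$. The same moment bounds and the equi-integrability of $\xi$ show that any $\eps n$ coordinates of $\gamma$ or $\xi'$ have squared norm at most a small multiple of $n$. Therefore, given $\eta>0$, we can choose $\eps$ so that whp, for all $\omega=\|w\|_F$ arising from $T_U$,
\begin{equation}\label{eq:dist}
\dist(\omega\gamma,Z)\ge\sqrt n\,\bigl(\sqrt{\omega^2+\tau}-\eta\bigr).
\end{equation}
Next, let $\mu_1\le\dots\le\mu_{q'}$ be the eigenvalues of $B$ on $V$. Let $f$ equal $1+\mu_j/(1+q^{-1/5})$ on the $j$th of the $q'$ intervals of equal semicircle mass. Then $f\ge0$, $\E f(z)=1$ and $2\Var f(z)\le\omega^2$. By von Neumann's trace inequality and Wigner's theorem, uniformly on $T_U$,
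\[
\tr(\hat hB)/q\le\E[zf(z)]+o(1)\le\sqrt{\alpha(\tau)(\omega^2+\tau)}+o(1).
\]
Since $\alpha_0>\alpha(\tau)$ and $\tau>0$, this and \eqref{eq:dist} show that $\Pb(\mathcal E')\to0$ when $\eta$ is small. By (F4) the claim holds with $c_0=\eps^3/4$.

\emph{All triples.} McDiarmid's inequality gives $\Pb(F<c_0/2)\le e^{-c_0^2n/2}$ for each triple. For fixed $\eps'>0$, a volume estimate provides a family of $e^{O(qk)}=e^{o(n)}$ triples with the following property. For any $(U,H,\beta)$ there is an orthogonal $O$ with $\|O-I\|\le\eps'$, and a member $(OU,H',\beta')$ of the family with $\|OHO^\top-H'\|_F\le\eps'\sqrt q$ and $|\beta-\beta'|\le\eps'$. Whp $F\ge c_0/2$ on the whole family. Conjugation by $O$ maps $T_U$ onto $T_{OU}$, and moves each of $B$ and $H$ by at most $2K\eps'\sqrt q$ in Frobenius norm. By \eqref{eq:l1}, the two values of $F$ differ by at most $\eps'$ times a random variable of bounded mean, which depends neither on the triple nor on $\eps'$. So $F$ has a zero with probability $O(\eps')+o(1)$, and $\eps'$ is arbitrary.
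\end{proof}

\subsection{Extreme radii and the proof of Theorem~\ref{thm:main}}
Propositions~\ref{prop:sat} and~\ref{prop:quad}(i) do not allow very large or very small labels. We remove such labels by \emph{deflation}. Let $J$ be a set of $k\le q/16$ indices, chosen from the labels alone. Whp the matrix with columns $u_i$, $i\in J$, has least singular value at least $1/2$. Let $(\tilde u_i)_{i\in J}$ be the dual basis of their span, and put $S_0=\sum_{i\in J}y_i\tilde u_i\tilde u_i^\top$. Then $S_0$ fits the points of $J$, and
\begin{equation}\label{eq:s0}
\tr S_0\le4\|y_J\|_1,\qquad\|S_0\|_F\le4\|y_J\|_2.
\end{equation}
Let $V$ be the orthogonal complement of the span and $q'=q-k$. For $j\notin J$ define
\[
u_j'=\frac{P_Vu_j}{\|P_Vu_j\|_2},\qquad y_j'=\frac{q'}q\cdot\frac{y_j-u_j^\top S_0u_j}{\|P_Vu_j\|_2^2}.
\]
Given the labels and $(u_i)_{i\in J}$, the $u_j'$ are i.i.d.\ uniform on the sphere of $V$, and independent of $y'$. If $S'\succ0$ on $V$ fits the labels $y'$ at the $u_j'$, then $S_0+(q/q')S'\succ0$ fits $y$.

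\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solvability is monotone in $n$. Passing to subsequences, we may assume that $n/n_*\to\kappa\in(0,\infty)\setminus\{1\}$ and $4qv\to\tau\in[0,\infty]$. Let $D=n\var(s)/\overline{s^2}$ be as in Proposition~\ref{prop:unsat}. There are three cases.

\medskip\noindent\textbf{Case I: (R1) with $\E R_\infty^{-2}=\infty$.} For any probability law, $\E s\le L+\sqrt{\E s^2\,\Pb(s>L)}$. Apply this to the true and the empirical laws of $s$, which are tight and whose second moments diverge. We get $v\to1$ and $D/n\to1$, so $n_*\sim q$. For $\kappa>1$ use Proposition~\ref{prop:unsat}. For $\kappa<1$ the points are linearly independent, so a fit exists.

\medskip\noindent\textbf{Case II: (R1) with $\E R_\infty^{-2}<\infty$.} Now $s^2$ is uniformly integrable and $v$ has a limit in $(0,1)$. Thus $n\asymp q$ and $D/q\to\kappa$, which settles $\kappa>1$. Let $\kappa<1$. Rescale so that $\E s=\E s^2$ for the limit law. Then $\frac1q\sum_i(1-s_i)^2\to\kappa$.

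Deflate $J=\{i:s_i<\delta\}$. Whp $k\le\eps q$, where $\eps=\eps(\delta)>0$ tends to zero with $\delta$. By \eqref{eq:hw} and \eqref{eq:s0}, $u_j^\top S_0u_j\le5\eps\delta^2$ and $|y_j'/y_j-1|\le6\eps$ for all $j\notin J$. For small fixed $\delta$, the numbers $s_j'=\sqrt{y_j'}$ therefore satisfy
\[
s_j'\ge\delta/2,\qquad\sum\nolimits_j(1-s_j')^2\le(1-\delta/2)q'.
\]
So Proposition~\ref{prop:sat} applies in $V$ to $t_j=\min(s_j',L)$ for every $L\ge1$, with a radius $r$ independent of $L$. By uniform integrability, the excesses $\beta_j=y_j'-t_j^2\ge0$ whp satisfy $\sum_j\beta_j\le\eps_Lq$, where $\eps_L\to0$ as $L\to\infty$.

To fit the excesses, we claim that whp there are $w_j\in V$ with
\begin{equation}\label{eq:flat}
\langle w_j,u_j'\rangle=1,\qquad|\langle w_j,u_l'\rangle|\le C/\sqrt q\quad(l\ne j).
\end{equation}
Fix $j$, and write the $n'\asymp q$ other directions as normalized standard normal vectors in $V$, whose lengths are of order $\sqrt q$. Let $\gamma\in\reals^{n'}$ collect their components along $u_j'$, and let the rows of $G$ be their components orthogonal to $u_j'$. By duality and (F5), with probability $1-O(e^{-cq})$,
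\[
\min_x\|\gamma+Gx\|_\infty=\max\{\langle\gamma,\mu\rangle:G^\top\mu=0,\ \|\mu\|_1\le1\}\le C\|\gamma\|_2/\sqrt{n'}\le2C.
\]
Take $w_j=u_j'+x$. A union bound over $j$ proves \eqref{eq:flat}.

The matrix $\sum_j\beta_jw_jw_j^\top\succeq0$ now fits labels $\beta+e$ with $\|e\|_\infty\le C^2\eps_L$. Since $n=O(q)$, we have $\sn{e}<r$ for large $L$. Adding a positive definite fit of $(t_j^2)_j-e$ gives a fit of $y'$.

\medskip\noindent\textbf{Case III: (R2).} Since $(s-1)^2=(y-1)^2/(s+1)^2$, uniform integrability gives $\E(s-1)^2\sim\sigma^2/4$. As $\E s^2=1$, we get $v=\frac12(1+\E s)\,\E(s-1)^2\sim\sigma^2/4$. Thus $q\sigma^2\to\tau$ and $n\sigma^2=O(q)$. If $\tau=\infty$, then $n=o(q^2)$, and the law of large numbers gives $D/q\to\kappa$ and $\frac1q\sum_i(1-s_i)^2\to\kappa$. If $\tau<\infty$, it shows that $\xi$ is equi-integrable, with $\bar\xi\to0$ and $\|\xi\|_2^2/n\to\tau$.

Let $\kappa>1$. For $\tau=\infty$ use Proposition~\ref{prop:unsat}, and for $0<\tau<\infty$ use Proposition~\ref{prop:quad}(ii). For $\tau=0$, the range of $\Ac$ has dimension at most $q(q+1)/2\le n-cq^2$. On that range, some $cq^2$ coordinates are determined by the others. By uniform integrability, the atoms of the label law have mass at most $1-c'$. So $y$ lies in the range with probability at most $(1-c')^{cq^2}$.

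Let $\kappa<1$. For fixed $\delta$ we have $n\,\E[(1+y^2)1\{|y-1|>\delta\}]=o(n\sigma^2)=o(q)$. This remains true if $\delta=\delta_q\to0$ slowly enough. Deflate $J=\{i:|y_i-1|>\delta_q\}$. Then $k=o(q)$, $\|S_0\|_F^2=o(q)$, and $\mu:=\tr S_0/q\to0$. Applying \eqref{eq:hw} to $S_0$ and to $I-P_V$ gives $y'=y_{J^c}-\mu\one+e$ with $\sn{e}\to0$. Since $\sn{y_{J^c}-\one}=O_{\Pb}(1)$, it follows that
\[
\sn{y'/(1-\mu)-y_{J^c}}\to0.
\]
Finally, apply in $V$ Proposition~\ref{prop:sat} (if $\tau=\infty$) or Proposition~\ref{prop:quad}(i) (if $\tau<\infty$) to the labels $y_{J^c}$.
\end{proof}

\section{Maximum likelihood estimation of shape and scatter}\label{sec:ml}
We now return to the EGD and maximize its likelihood over all of $(\Sigma,a,b)$. The pair $(\Sigma,b)$ is identifiable only through $b\Sigma$.

\begin{theorem}\label{thm:ml}
Let $x_1,\dots,x_n$ be i.i.d.\ from an EGD whose shape $a=a_q$ is bounded away from zero.
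\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If $\limsup n/n_*<1$, then whp the likelihood is unbounded.
\item If $\liminf n/n_*>1$, then whp the likelihood attains its maximum.
\item If in case \textup{(ii)} also $a=O(q)$ and $\log n=O(\log q)$, then $\hat a/a\to1$ in probability, uniformly over all maximizers.
\end{enumerate}
\end{theorem}

We first eliminate the radial parameters. For a candidate inverse scatter $S$, let $t_i=x_i^\top Sx_i$ and
\[
\Tc(S)=\frac qn\sum\nolimits_i\log(u_i^\top Su_i)-\log|S|,\qquad \nu(S)=\log\bar t-\overline{\log t}\ \ge0.
\]
Both functions are invariant under scaling of $S$, and $\Tc$ is the objective of Tyler's estimator~\cite{tyler}. For a candidate shape $a'$ the best scale is $\bar t/a'$. Maximizing over $a'$ as well, the log-likelihood divided by $n$ becomes, up to a constant,
\begin{equation}\label{eq:profile}
-\tfrac12\Tc(S)+\psi(\nu(S)),\qquad\psi(\nu)=\sup_{a'>0}\{a'\log a'-a'-\log\Gamma(a')-a'\nu\}.
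\end{equation}
By Stirling's formula, $\psi(0)=\infty$. For $\nu>0$ the supremum is attained at the unique root $a(\nu)$ of $\log a'-\Psi(a')=\nu$, where $\Psi$ is the digamma function. This root is continuous in $\nu$, lies between $1/(2\nu)$ and $1/\nu$, and is asymptotic to $1/(2\nu)$ as $\nu\to0$. In particular $-1/\nu\le\psi'(\nu)<0$.

For part (iii) we need to know that near-minimizers of $\Tc$ stay close to the inverse of the Wishart matrix $W=\frac qn\sum_ig_ig_i^\top$.

\begin{lemma}\label{lem:tyler}
Let $\liminf n/q>1$ and $\log n=O(\log q)$, and fix $K$. Whp, every $S\succ0$ with $\Tc(S)\le\Tc(W^{-1})+K\log q$ can be rescaled so that $\|S-W^{-1}\|_F\le\log^2q$ and $S\succeq q^{-C}I$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tyler}.\end{proof}

We also use that $p_i:=\frac qng_i^\top W^{-1}g_i$ has the law $\mathrm{Beta}(\frac q2,\frac{n-q}2)$. Hence $\pi_i:=np_i/q$ satisfies
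\begin{equation}\label{eq:lev}
\E(\pi_i-1)^2\le2/q,\qquad\max\nolimits_i|\pi_i-1|\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Take the true parameters to be $\Sigma=I$ and $b=1$. Along a subsequence, either $a$ converges, and (R1) holds, or $a\to\infty$. In the second case the normalized label is inverse gamma with variance $1/(a-2)$ and bounded kurtosis, so (R2) holds and $v\sim1/(4a)$. Thus Theorem~\ref{thm:main} applies. A fit $S\succ0$ has $\nu(S)=0$, which proves (i).

For (ii), note that $n_*\ge q^2\alpha(4q)\sim q$, so $n>q$. Normalize $\tr S=1$, and let $J$ index the $q$ smallest values $u_i^\top Su_i$. Almost surely any $q$ directions form a basis. So, with $c>0$ depending only on the data, Hadamard's inequality gives $\prod_{i\in J}u_i^\top Su_i\ge c|S|$. The largest value in $J$, and hence every value outside $J$, is at least $c$. Thus $\Tc(S)\ge-(1-q/n)\log|S|-C$, which diverges as $S$ becomes singular. Next, if we instead normalize $\bar t=1$, then
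\begin{equation}\label{eq:nu}
n\,\nu(S)=\sum\nolimits_i(t_i-1-\log t_i)\ge\tfrac14\min\{1,\|t-\one\|_\infty^2\}.
\end{equation}
If there is no semidefinite fit, compactness and \eqref{eq:nu} give $\inf_S\nu(S)>0$. Then $\psi(\nu(S))$ is bounded above, and \eqref{eq:profile} attains its maximum.

We prove (iii) in three steps.

\emph{Step 1: whp $\inf_S\nu(S)\ge q^{-C}$.} The labels are independent of each other and of $\Kc$, and their density is at most $a(a+1)$. Enlarging a convex set by $[-\eps,\eps]$ in one coordinate adds length at most $2\eps$ on each line in that direction. Doing so in each coordinate in turn gives
\[
\Pb\bigl(y\in(\Kc+[-\eps,\eps]^n)\setminus\Kc\bigr)\le2n\eps\,a(a+1).
\]
Whp $y\notin\Kc$, so whp its sup-norm distance from $\Kc$ is at least $q^{-C'}$. Whp also $\|y\|_\infty\le q^{C'}$. Since $(\Ac S-y)_i=(t_i-1)y_i$, the claim follows from \eqref{eq:nu}.

\emph{Step 2: $\nu(S)=\nu(I)+o(1/a)$, uniformly over the matrices of Lemma~\ref{lem:tyler}.} We have $n\ge n_*\ge caq$. The quadratic form $\|\Ac Y\|_2^2$ on traceless matrices is a sum of independent positive forms of norm at most one, with mean at most $(2n/q^2)\|Y\|_F^2$. By the matrix Chernoff inequality~\cite{tropp}, whp for all symmetric $Y$,
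\begin{equation}\label{eq:chern}
\var(\Ac Y)\le C\Bigl(\frac1{q^2}+\frac{\log q}n\Bigr)\|Y^\circ\|_F^2\le\frac{C\log q}{aq}\|Y^\circ\|_F^2.
\end{equation}
If $n\ge q^{3/2}$, then $\|W^{-1}-I\|_F^2=O(q^2/n)=O(\sqrt q)$, and we apply \eqref{eq:chern}. If $n<q^{3/2}$, then $a=O(\sqrt q)$, and $(\Ac W^{-1})_i=\pi_i/\rho_i^2$ has empirical variance $O_{\Pb}(1/q)$ by \eqref{eq:lev}. Either way, $\var(\Ac W^{-1})=O_{\Pb}(\log q/(a\sqrt q))$.

Now rescale $S$ as in Lemma~\ref{lem:tyler}. By \eqref{eq:lev} and (F3), $\Ac S$ has mean $1+o(1)$. Let $\theta$ be $\Ac S$ divided by its mean. Applying \eqref{eq:chern} to $S-W^{-1}$, we find that whp $\var(\theta)\le q^{-1/3}/a$ and $\min_i\theta_i\ge q^{-C}/2$. With $r_i=R_i^2/a$,
\[
\nu(S)-\nu(I)=\log\bigl(\overline{r\theta}/\bar r\bigr)+\overline{\theta-1-\log\theta}.
\]
The first term is $o(1/a)$, because $|\overline{r\theta}-\bar r|^2\le\var(r)\var(\theta)$, $\var(r)=O_{\Pb}(1/a)$ and $\bar r\to1$. The second lies between $0$ and $C\log q\cdot\var(\theta)=o(1/a)$.

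\emph{Step 3.} The variable $r_i-1-\log r_i$ has mean $\nu_0=\log a-\Psi(a)\asymp1/a$ and variance $\Psi'(a)-1/a=O(a^{-2})$. Since $\nu(I)=\overline{r-1-\log r}-(\bar r-1-\log\bar r)$, we get $\nu(I)/\nu_0\to1$. By Step 2, $\nu(W^{-1})=O(1)$. Let $\hat S$ maximize \eqref{eq:profile}. By Step 1 and the bound on $\psi'$,
\[
\tfrac12\bigl(\Tc(\hat S)-\Tc(W^{-1})\bigr)\le\psi(\nu(\hat S))-\psi(\nu(W^{-1}))\le C\log q.
\]
So Step 2 applies to $\hat S$, and $\nu(\hat S)/\nu_0\to1$. As $\hat a=a(\nu(\hat S))$ and $a=a(\nu_0)$, we conclude that $\hat a/a\to1$.
\end{proof}

\begin{rmk}
The proof explains why the transition is abrupt. In \eqref{eq:profile}, bringing the data closer to an ellipsoid is rewarded only logarithmically. Unless an exact fit is available, this reward is too small to move the scatter appreciably away from the minimizer of $\Tc$.
\end{rmk}

\section{Application: minimum trace factor analysis}
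Minimum trace factor analysis (MTFA) splits an $n\times n$ covariance matrix into a diagonal matrix and a positive semidefinite matrix of least trace. A subspace $\mathcal U\subset\reals^n$ is \emph{recoverable} if MTFA uniquely returns the true decomposition whenever the semidefinite part has range $\mathcal U$. By \cite[Prop.~3.1]{scpw}, this holds exactly when \eqref{eq:fit} has a solution $S\succeq0$ for the rows of a matrix with column space $\mathcal U^\perp$. For i.i.d.\ Gaussian loadings, MTFA recovers up to about $n-2\sqrt n$ factors~\cite{mw}. When the variables have unequal scales, only a fixed fraction remains.

\begin{corr}
Let the loading matrix be $\Diag(s_1,\dots,s_n)\,G$. Here $G\in\reals^{n\times k}$ is standard normal, and the $s_i$ are i.i.d.\ copies, independent of $G$, of a nonconstant $s>0$ with $\E s^2<\infty$. Let $k/n\to\theta\in(0,1)$. Then the column space is whp recoverable if $\theta<(\E s)^2/\E s^2$, and whp not recoverable if $\theta>(\E s)^2/\E s^2$.
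\end{corr}
\begin{proof}
The complement $\mathcal U^\perp$ is the image under $\Diag(s)^{-1}$ of a uniform subspace of dimension $q=n-k$. So the points to be fitted are $g_i/s_i\in\reals^q$. Their radii $\rho_i/s_i$ satisfy (R1), with $v\to1-(\E s)^2/\E s^2$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and future work}
We located the ellipsoid fitting threshold for elliptical data on all scales between $q$ and $q^2/2$. It is also the sample size at which joint ML estimation for the EGD becomes possible. For $1\ll a\ll q$, not knowing the shape multiplies the required sample size by about $4a$.

Three questions remain. First, Proposition~\ref{prop:unsat} needs only $D-q\gg\sqrt q$, whereas our fits need $D\le(1-\eps)q$; we have not determined the width of the critical window. Second, all our ellipsoids are centered, and an unknown location requires further work. Third, in the mixture algorithm of~\cite{hstb} a component selects its own points. The relevant quantity is then the size of the largest \emph{subset} of the sample that lies on an ellipsoid, for which Theorem~\ref{thm:main} gives only a lower bound.

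\appendix
\section{Proof of Proposition~\ref{prop:interp}}\label{app:interp}
The map $(u_i)_i\mapsto\Ac\Delta$ is $2\|\Delta\|$-Lipschitz for the Euclidean norms. For traceless $\Delta$ we also have $\E\|\Ac\Delta\|_2^2\le q\|\Delta\|^2$ and $\|\Ac\Delta\|_\infty\le\|\Delta\|$. Apply (F1) on a $\frac12$-net of the operator norm ball, of size at most $5^{q^2}$. This gives, whp,
\begin{equation}\label{eq:upper}
\sn{\Ac\Delta}\le C_0\|\Delta\|\qquad\text{for all traceless }\Delta.
\end{equation}

Let $\theta_0=\frac12-\alpha_0$. Steps 1--3 treat a batch of $m\le\eps q^2$ points, with $\Delta$ confined to a fixed space $E$ of traceless matrices of dimension at least $\theta_0q^2$. All estimates are uniform in $E$.

\emph{Step 1: one target.} Fix $e$ with $\sn{e}\le1$. Let $W_i$ be the projection of $u_iu_i^\top$ onto $E$. By (F2), $\E W_i=0$ and $\theta:=\E\|W_i\|_F^2\ge\theta_0$. Put $\Delta=\theta^{-1}\sum_ie_iW_i$, and let $\Delta_j$ be this sum without its $j$th term. By (F3), whp $\|\Delta\|\le K$, where $K$ depends only on $\theta_0$. Moreover,
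\[
(\Ac\Delta-e)_j=e_j\bigl(\theta^{-1}\|W_j\|_F^2-1\bigr)+u_j^\top\Delta_ju_j.
\]
By (F1), $\max_j|\|W_j\|_F^2-\theta|\to0$, so the first terms have $\star$-norm $o(1)$. The second terms have sup norm $o(1)$ by \eqref{eq:hw}, since $\|\Delta_j\|\le K+1/\theta$. Their expected sum of squares is at most $2\eps q/\theta_0$, because $\E\|\Delta_j\|_F^2\le q/\theta$. Set $\eta=1/(18(K+2)^2)$. For small $\eps$ and large $q$, we have $\|\Delta\|\le K$ and $\sn{\Ac\Delta-e}\le\eta$ with probability greater than $\frac12$.

\emph{Step 2: all targets, up to a sparse error.} By Step 1, the $2K$-Lipschitz function of $(u_i)_i$
\[
\Phi_e=\min\{\|e-\Ac\Delta-r\|_2:\ \Delta\in E,\ \|\Delta\|\le K,\ \sn{r}\le\eta\}
\]
has median zero. For $k\le m$, the vectors in the unit $\star$-ball with at most $k$ nonzero entries have an $\eta$-net, in the $\star$-norm, of size $\binom mk(3/\eta)^k$. Let $H_k$ be $\log q$ plus the logarithm of this size. By (F1) and a union bound, whp $\Phi_e^2\le CK^2H_k/q$ on the net. Since $H_k\le m\log(6/\eta)+\log q$, this bound is at most $\eta^2q$ when $\eps$ is small.

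Move into $r$ the net error and all residual entries of modulus at most $\eta$. Then whp every $k$-sparse $e$ with $\sn{e}\le1$ can be written as
\begin{equation}\label{eq:sparse}
e=\Ac\Delta+r+e',\qquad\Delta\in E,\quad\|\Delta\|\le K,\quad\sn{r}\le3\eta,
\end{equation}
where $e'$ has at most $k'=CK^2H_k/(\eta^2q)$ nonzero entries and $\|e'\|_2\le\eta\sqrt q$. From \eqref{eq:sparse} we read off $\|e'\|_\infty\le1+K+3\eta$. So $\sn{e'}\le K+2$.

\emph{Step 3: the sparse error vanishes.} Starting from $k=m$, the map $k\mapsto\min(m,\lfloor k'\rfloor)$ gives $O(q)$, then $O(\log q)$, and then $0$. Apply \eqref{eq:sparse} three times, rescaling $e'$ each time. Every $e$ in the unit ball becomes $\Ac\Delta+r$, with
\[
\Delta\in E,\qquad\|\Delta\|\le3K(K+2)^2,\qquad\sn{r}\le9\eta(K+2)^2=\tfrac12.
\]
Iterating on $r$ and summing a geometric series, we conclude that whp every $e\in\reals^m$ equals $\Ac\Delta$ with $\Delta\in E$ and $\|\Delta\|\le K'\sn{e}$, where $K'=6K(K+2)^2$.

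\emph{Step 4: all batches.} Split the $n$ points into a bounded number of batches of size at most $\eps q^2$; revealing the sample in blocks is also a device of~\cite{ks}. For each batch, let $E$ be the space of traceless matrices whose quadratic forms vanish on all earlier points. This space is independent of the batch, and its dimension is at least $q(q+1)/2-1-n\ge\theta_0q^2$. So whp Step 3 applies to every batch. Correct the batches in order. Each correction preserves the earlier equations, and by \eqref{eq:upper} multiplies the $\star$-norm of the remaining residual by at most $1+C_0K'$. The sum of the corrections is the required $\Delta$.\qed

\section{Proof of Lemma~\ref{lem:univ}}\label{app:univ}
Let $\epsilon_i$ be independent random signs. By symmetrization, contraction and (F3), the first expectation in \eqref{eq:l1} is at most
\[
4q^{3/2}\,\E\bigl\|\textstyle\sum_i\epsilon_i(u_iu_i^\top)^\circ\bigr\|\le Cq\sqrt n=O(n).
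\]
The second bound follows from the first, (F2), and $\tr|B|\le\sqrt q\|B\|_F$. It also holds for $X^G$, by the bound on the norm of a Gaussian matrix.

Since $\varphi$ is $1$-Lipschitz, we may therefore replace $T$ by an $\eps\sqrt q$-net $T_\eps\subset T$ in Frobenius norm, at a cost $O(\eps)$ in both expectations. Here $\log|T_\eps|\le C_\eps n$. At a further cost $C_\eps/\beta$, we may replace the minimum by
\[
-\frac1{\beta n}\log\sum_{B\in T_\eps}\exp\Bigl(-\beta\sum\nolimits_i\varphi(X_i(B)-\xi_i)\Bigr).
\]
Fix $\eps$ and $\beta$, and exchange $X_i$ for $X_i^G$ one index at a time. Let $\langle\cdot\rangle$ denote the Gibbs average on $T_\eps$ defined by the other $n-1$ terms, which is independent of $X_i$ and $X_i^G$. It suffices to show that each exchange alters $\E\log\langle e^{-\beta\varphi(X_i(B)-\xi_i)}\rangle$ by $o(1)$, uniformly.

The average lies in $[e^{-\beta},1]$, where the logarithm is a uniform limit of polynomials. Expanding powers of the average, it suffices to show, for each fixed $k$, that
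\begin{equation}\label{eq:rep}
\E\prod_{l\le k}e^{-\beta\varphi(X_i(B_l)-\xi_i)}-\E\prod_{l\le k}e^{-\beta\varphi(X^G_i(B_l)-\xi_i)}\to0,
\end{equation}
uniformly over $B_1,\dots,B_k\in T$ and $\xi_i$. Take any sequence of such choices, and pass to a subsequence along which all $\tr(B_lB_{l'})/q$ converge. A fixed linear combination $B$ of the $B_l$, with eigenvalues $\mu_j$, satisfies
\[
X_i(B)\overset{d}{=}\frac{q^{-1/2}\sum_j\mu_j(\gamma_j^2-1)}{\|\gamma\|_2^2/q},\qquad\gamma\sim N(0,I_q),\qquad\max_j|\mu_j|=o(\sqrt q).
\]
By the central limit theorem and the Cram\'er--Wold device, $(X_i(B_l))_l$ has the same Gaussian limit as $(X_i^G(B_l))_l$. The test functions in \eqref{eq:rep} are uniformly bounded and uniformly Lipschitz, so \eqref{eq:rep} follows.\qed

\section{Proof of Lemma~\ref{lem:tyler}}\label{app:tyler}
Comparing Tyler's estimator with a Wishart matrix goes back to~\cite{zcs}. Deriving curvature of $\Tc$ from expansion is the method of~\cite{fm}.

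Let $w_i=W^{-1/2}u_i/\|W^{-1/2}u_i\|_2$, so that $\sum_ip_iw_iw_i^\top=I$. The matrix $P$ with entries $P_{ij}=\sqrt{p_ip_j}\langle w_i,w_j\rangle$ is a uniformly random projection of rank $q$ in $\reals^n$. Whp $\|W\|$ and $\|W^{-1}\|$ are bounded.

\emph{Expansion.} For $i\ne j$ we have $\E P_{ij}^2=\frac{q(n-q)}{n(n-1)(n+2)}\ge cq/n^2$. Apply (F1) on $SO(n)$ to $\|P_{A,A^c}\|_F$, for a set $A$ of at most $n/2$ indices. It gives $\|P_{A,A^c}\|_F^2\ge c|A|q/n$, except with probability $Ce^{-c|A|q}$. By a union bound, this holds whp for all such $A$. With \eqref{eq:lev}, the reversible Markov kernel $P_{ij}^2/p_i$ has conductance at least $c$. By Cheeger's inequality~\cite[Ch.~13]{lp} its spectral gap is at least $c^2/2$.

This kernel is $\mathcal L\mathcal L^*$, where $\mathcal LY=(w_i^\top Yw_i)_i\in\ell_2(p)$. Since $\mathcal LI=\one$ and $\mathcal L^*\one=I$, we get $\|\mathcal LY\|^2\le(1-c)\|Y\|_F^2$ for traceless $Y$. Hence, for all symmetric $Y$,
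\begin{equation}\label{eq:gap}
\sum\nolimits_ip_i\bigl[w_i^\top Y^2w_i-(w_i^\top Yw_i)^2\bigr]\ge c\|Y^\circ\|_F^2.
\end{equation}

\emph{A scalar inequality.} Let $\phi(x)=\operatorname{sign}(x)\min(|x|,\sqrt{|x|})$. We claim that every bounded random variable $Z$ satisfies
\begin{equation}\label{eq:scalar}
\log\E e^Z-\E Z\ge c\Var\phi(Z).
\end{equation}
Put $Z_0=Z-\E Z$ and $m=\E\phi(Z_0)^2$. Since $|\phi(x)-\phi(x')|\le2|\phi(x-x')|$, we have $\Var\phi(Z)\le4m$. From $e^x-1-x\ge\phi(x)^2/3$ we get $\E e^{Z_0}\ge1+m/3$, which suffices if $m\le4$. If $m>4$, then $\E(Z_0)_+\ge m/2$, and Jensen's inequality gives $\E e^{Z_0}\ge e^{m/2}-1\ge e^{m/4}$. This proves \eqref{eq:scalar}.

\emph{Growth of $\Tc$.} Write $S=W^{-1/2}e^XW^{-1/2}$, and rescale $S$ so that zero is a median of the eigenvalues of $X$. Then
\[
\Tc(S)-\Tc(W^{-1})=\tr(QX)+\frac qn\sum\nolimits_iJ_i,
\]
where $J_i=\log(w_i^\top e^Xw_i)-w_i^\top Xw_i\ge0$ and $Q=\sum_ip_i(\pi_i^{-1}-1)w_iw_i^\top$. By \eqref{eq:lev} and $\|\mathcal L\|\le1$, we have $\|Q\|\to0$ and $\|Q\|_F^2\le\sum_ip_i(\pi_i^{-1}-1)^2=O_{\Pb}(1)$.

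Let $N=\|\phi(X)\|_F$. Splitting the eigenvalues of $X$ at modulus one gives
\[
|\tr(QX)|\le\|Q\|_FN+\|Q\|N^2.
\]
A mean and a median differ by at most one standard deviation, so $\|\phi(X)^\circ\|_F^2\ge N^2/2$. Apply \eqref{eq:scalar} to the spectral measure of $X$ at each $w_i$, and then \eqref{eq:gap} to $Y=\phi(X)$. This gives $\frac qn\sum_iJ_i\ge cN^2$. The hypothesis on $S$ therefore implies, whp,
\begin{equation}\label{eq:N}
N^2=O(\log q),\qquad\frac qn\sum\nolimits_iJ_i=O(\log q).
\end{equation}
In particular $\|X\|\le1+N^2=O(\log q)$, so $S\succeq q^{-C}I$.

\emph{The top eigenvalue.} Let $\lambda\ge0$ be the largest eigenvalue of $X$, with unit eigenvector $x$, and suppose $\lambda\ge3$. We have $\sum_ip_i|w_i^\top Xw_i|\le\tr|X|\le\sqrt qN+N^2=o(q)$. So $|w_i^\top Xw_i|\le1$ for all but $o(n)$ indices. The vector $(\sqrt{p_i}\langle w_i,x\rangle)_i$ is a unit vector in the range of $P$. By (F5) its $\ell_1$-norm is at least $c\sqrt n$, so $\langle w_i,x\rangle^2\ge c/q$ for at least $cn$ indices. For indices with both properties, put $m_i=w_i^\top Xw_i$. Then
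\[
e^{J_i}\ge1+\langle w_i,x\rangle^2\bigl(e^{\lambda-m_i}-1-(\lambda-m_i)\bigr)\ge1+ce^\lambda/q.
\]
By \eqref{eq:N}, $q\log(1+ce^\lambda/q)=O(\log q)$. Hence $e^\lambda=O(\log q)$, which is also true if $\lambda<3$. Finally, $|e^t-1|\le Ce^\lambda|\phi(t)|$ for $t\le\lambda$, so
\[
\|S-W^{-1}\|_F\le\|W^{-1}\|\,\|e^X-I\|_F\le Ce^\lambda N=O(\log^{3/2}q).
\]
This proves the lemma.\qed

\end{document}
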